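\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}
\title{\bf On the degree needed to separate a common level set of quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\small{\bf Abstract.}\; A disconnected level set of one quadratic function can always be separated by a hyperplane. We show how far this extends to the common level set $V\subset\R^n$ of $k\ge2$ quadratic functions. Suppose that the system is regular at infinity, which is the generic case when $n\ge k+2$, and that $V$ is split into two closed parts. Then the least degree of a polynomial separating the parts within the ball of radius $R$ is either bounded or of exact order $\sqrt{\log R}$. When $n=k+2$ and the complex curve at infinity is nonsingular, we find the leading constant in terms of a capacity on that curve. For every $k\ge2$ we construct a smooth $V$ with two components for which the degree is asymptotic to $\sqrt{(2/\pi)\log R}$, although every nonzero combination of the Hessians has at least $k-1$ negative eigenvalues. The number $k-1$ is the largest possible: with $k$ negative eigenvalues, $V$ is always connected.

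\medskip
{\bf Key words.}\; Quadratic Mapping, Level Sets, Separation, Degree Lower Bound, Connectedness, Capacity.

{\bf Mathematics Subject Classification (2020).} 90C20, 14P10, 41A10.
\end{quote}

\section{Introduction}

Let $f_i(x)=x^TA_ix+2b_i^Tx+c_i$, $i=1,\dots,k$, be quadratic functions on $\R^n$ with symmetric matrices $A_i$. Write $F=(f_1,\dots,f_k)$, $V=\{F=0\}$ and $A(\omega)=\sum_i\omega_iA_i$. We use the notion of separation of Nguyen and Sheu \cite[2019]{NS}, allowing several equations and a separating function of any degree.

\begin{definition}
A \emph{splitting} of $V$ is a continuous map $\sigma$ of $V$ onto $\{-1,1\}$. For a polynomial $g$, the set $\{g=0\}$ \emph{separates} $V$ if $\sigma g>0$ on $V$ for some splitting $\sigma$. The \emph{separation degree} $d_\sigma(R)$ is the least degree of a polynomial $g$ with $\sigma g>0$ on $V\cap\{|x|\le R\}$.
\end{definition}

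The degree is finite by the Weierstrass theorem. The case $k=1$ was settled by Nguyen, Chu and Sheu \cite[2020]{NCS}. If $\{f_1=0\}$ is disconnected, then $A_1$ or $-A_1$ has exactly one negative eigenvalue and a hyperplane lies between the two components, so $d_\sigma(R)\le1$. Moreover, the Hessian of any separating quadratic function is a multiple of $A_1$, and when that Hessian is nonzero the separation is mutual. These facts underlie the nonhomogeneous Calabi and Finsler theorems of Wang et al.\ \cite[2026]{WSN}. At the end of \cite{NCS} the authors propose studying separation on a subset of $\R^n$. We take the subset to be cut out by further quadrics and by a ball. One more quadric already changes the answer.

\begin{example}\label{ex:main}
Let $V\subset\R^4$ be given by
\begin{equation}\label{eq:ex}
y_1^2+y_2^2=t^2+s^2-1,\qquad y_1^2-y_2^2=2\sqrt2\,(t+2)s .
\end{equation}
On $V$ we have $t^2+s^2-1\ge2\sqrt2\,|t+2||s|$, which excludes $t=|s|$. The points with $t=\pm1$ and $s=y_1=y_2=0$ belong to $V$, so $\sigma=\operatorname{sign}(t-|s|)$ is a splitting. Corollary \ref{cor:ex} will show that
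\[
d_\sigma(R)\sim\sqrt{\tfrac2\pi\log R}\qquad(R\to\infty).
\]
\end{example}

To put this in a general setting, let $Q_i(x)=x^TA_ix$ and $V_\infty=\{\xi\in S^{n-1}:Q_1(\xi)=\dots=Q_k(\xi)=0\}$. We call $F$ \emph{regular at infinity} if
\begin{itemize}
\item[(R1)] $A_1\xi,\dots,A_k\xi$ are linearly independent for every $\xi\in V_\infty$;
\item[(R2)] the ideal $I=(Q_1,\dots,Q_k)$ of $\C[x]$ is prime.
\end{itemize}
Condition (R2) holds if the complex zeros of $I$ at which $A_1x,\dots,A_kx$ are dependent form a set of dimension at most $n-k-2$. Indeed, $I$ then defines a complete intersection which is normal by Serre's criterion, and which is connected because it is a cone. In particular, a generic $F$ is regular at infinity when $n\ge k+2$. Our results are the following.

\begin{itemize}
\item If $F$ is regular at infinity, then $d_\sigma(R)$ is either bounded or of exact order $\sqrt{\log R}$. The parity of $\sigma$ at infinity decides which (Theorem \ref{thm:dich}).
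\item In the unbounded case, if $n=k+2$ and the complex curve at infinity is nonsingular, then $d_\sigma(R)/\sqrt{\log R}$ has an explicit limit (Theorem \ref{thm:const}).
\item For every $k\ge2$, the growth in Example \ref{ex:main} occurs for a smooth $V$ with exactly two components, where every $A(\omega)$, $\omega\ne0$, has at least $k-1$ negative eigenvalues (Theorem \ref{thm:allk}).
\item If $k\ge2$ and every such $A(\omega)$ has at least $k$ negative eigenvalues, then $V$ is connected. This needs no regularity and extends to inequalities (Theorem \ref{thm:conn}).
\end{itemize}

It has been known since Mostowski \cite[1976]{Mo} that polynomials need not separate disjoint closed semialgebraic sets; see also Stengle \cite[1984]{St}. The closest work is that of Acquistapace, Andradas and Broglia \cite[1999]{AAB}. They trace the failure to a boundary component along which the separating function would have to vanish to both odd and even order, and our parity condition is an instance of theirs. They also observe that the degree tends to infinity along an exhaustion of sets that are not generically separable. Our contribution is the rate. From above, the bound of Korda et al.\ \cite[2022]{KL} for compact sets gives, after rescaling, a power of $R$.

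Related ideas occur for the threshold degree of Boolean functions. Minsky and Papert \cite[1969]{MP} used leading terms to show that the conjunction of two majorities has unbounded degree, Beigel et al.\ \cite[1995]{BRS} built separating polynomials from rational functions, and Sherstov \cite[2013]{Sh} proved that the resulting logarithmic degree is optimal. The link between ratios of polynomials and the capacity of a condenser is due to Gonchar \cite[1969]{Go}. As for connectedness, the method of studying the sets $\{\omega^TF<0\}$ for all multipliers $\omega$ together is Agrachev's \cite[1990]{Ag}. For homogeneous systems, conditions for connectedness can be read from the spectral sequence of Agrachev and Lerario \cite[2012]{AL}. We treat nonhomogeneous systems and find the exact threshold.

We shall use three published results. The first two concern polynomials on complex varieties.

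\begin{lemma}[Sadullaev \cite{Sa}]\label{lem:sad}
Let $Z\subset\C^n$ be an irreducible algebraic set, and let $K,E\subset Z$ be compact with $K$ not pluripolar in $Z$. There is $C$ such that $\max_E|P|\le C^{\deg P}\max_K|P|$ for all polynomials $P$.
\end{lemma}

\begin{lemma}[Tian \cite{Ti}]\label{lem:tian}
Let $\mathcal L$ be a holomorphic line bundle on a compact complex manifold, with a smooth Hermitian metric of positive curvature. If $(P_{l,\nu})_\nu$ is an $L^2$-orthonormal basis of the holomorphic sections of $\mathcal L^l$, then $l^{-1}\log\sum_\nu|P_{l,\nu}|^2\to0$ uniformly as $l\to\infty$.
\end{lemma}

The third is a case of Michael's selection theorem \cite[Theorem 1.2]{Mi}. For $U\subset X\times\R^n$ put $U_s=\{x:(s,x)\in U\}$. A \emph{selection} is a continuous map $\gamma$ with $\gamma(s)\in U_s$.

\begin{lemma}[Michael \cite{Mi}]\label{lem:mich}
Let $X$ be a compact metric space of dimension at most $k$, let $X_0\subset X$ be closed, and let $U\subset X\times\R^n$ be open. If $U_s$ is $(k-1)$-connected for all $s\notin X_0$, then every selection on $X_0$ extends to $X$.
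\end{lemma}

To obtain this form, first extend to a closed neighborhood of $X_0$, using Tietze's theorem and the openness of $U$. Then apply \cite{Mi} on $X\setminus X_0$ to the map $s\mapsto\{s\}\times U_s$. It is lower semicontinuous, and its values are closed, equi-locally contractible subsets of the completely metrizable space $U$.

\section{Separation Theory for Common Level Sets}

Up to Corollary \ref{cor:ex}, $F$ is regular at infinity and $\sigma$ is a splitting of $V$. Constants $C,C_1,\dots$ never depend on $R$, on the polynomial being estimated, or on its degree. We begin by extending $\sigma$ to $V_\infty$.

\begin{lemma}\label{lem:ends}
For some $r_0$ there is a homeomorphism $(r,\xi)\mapsto x(r,\xi)$ of $[r_0,\infty)\times V_\infty$ onto $V\cap\{|x|\ge r_0\}$ with $|x(r,\xi)|=r$ and $|x(r,\xi)-r\xi|\le C$.
\end{lemma}
\begin{proof}
Consider the zero set of the polynomial map $(\varepsilon,\xi)\mapsto\varepsilon^2F(\xi/\varepsilon)$ in $\R\times S^{n-1}$. Its fiber over $\varepsilon=0$ is $V_\infty$, where the vectors $A_i\xi$ are independent and tangent to the sphere. Hence, near $\varepsilon=0$, the zero set is a manifold on which $\varepsilon$ is a proper submersion. Trivialize it smoothly and put $r=1/\varepsilon$.
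\end{proof}

Let $\rho(x)=\sqrt{1+|x|^2}$. Embed $V$ in $S^n$ by $x\mapsto(1,x)/\rho(x)$, and $V_\infty$ by $\xi\mapsto(0,\xi)$. Their union $\overline V$ is compact, and $\sigma(\xi):=\sigma(x(r,\xi))$ extends $\sigma$ continuously to $\overline V$. Thus $V_\infty$ is the union of the disjoint, compact, symmetric sets
\[
W_0=\{\xi\in V_\infty:\sigma(-\xi)=-\sigma(\xi)\},\qquad W_1=\{\xi\in V_\infty:\sigma(-\xi)=\sigma(\xi)\}.
\]
The next lemma says that $W_0$ is the only obstacle to separation in even degree, and $W_1$ the only obstacle in odd degree.

\begin{lemma}\label{lem:h}
Let $i\in\{0,1\}$ and let $U\supset W_i$ be open in $\overline V$. For every large integer $m\equiv i\pmod2$ there is a polynomial $h$ of degree at most $m$ with $|h|\le2\rho^m$ on $\R^n$ and $\sigma h\ge\rho^m$ on $V\setminus U$.
\end{lemma}
\begin{proof}
Any antipodal pair in the compact set $\overline V\setminus U$ lies in $W_{1-i}$. So, by Tietze's theorem and symmetrization, $\sigma|_{\overline V\setminus U}$ extends to a continuous function $S^n\to[-1,1]$ of parity $i$. Approximate $3/2$ times this function within $1/2$ by a polynomial of the same parity. On $S^n$ that polynomial equals a form $\tilde h$ of degree $m$. Take $h(x)=\tilde h(1,x)$.
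\end{proof}

Our upper bound combines the two parities. Odd terms are made to dominate near $W_0$ and even terms near $W_1$, over as long a range of radii as possible.

\begin{proposition}\label{prop:up}
Let $a>0$. Suppose that $p,q$ are positive definite forms of even degree $N>0$ with $p>e^{aN}q$ on $W_0$ and $q>e^{aN}p$ on $W_1$. Then $\limsup_{R\to\infty}d_\sigma(R)^2/\log R\le1/a$.
\end{proposition}
\begin{proof}
Fix $0<b<a$. Put $u=(1+p)^{1/N}$, $v=(1+q)^{1/N}$ and $\gamma_j=\exp(-bj^3/3)$, so that
\begin{equation}\label{eq:gamma}
\gamma_j=e^{bj}\sqrt{\gamma_{j-1}\gamma_{j+1}},\qquad \gamma_j\le e^{-b(j-1)^2}\gamma_{j-1}.
\end{equation}
For $j=Nl+i$ with $0\le i<N$, define
\[
(G_j,T_j)=\begin{cases}\big(\gamma_j(1+q)^l\rho^i,\ \gamma_jv^j\big),& j\text{ even},\\[2pt] \big(\gamma_j(1+p)^l\rho^i,\ \gamma_ju^j\big),& j\text{ odd}.\end{cases}
\]
Since $u$ and $v$ are comparable with $\rho$, there is $M$ such that $M^{-1}\le G_j/T_j\le M$ for all $j$ and $x$. Let $\varepsilon=1/(5M^2)$ and fix $j_0$ with $e^{(b-a)j_0}\le\varepsilon$.

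Choose disjoint open neighborhoods $U_0,U_1$ of $W_0,W_1$ in $\overline V$ such that $u>e^av$ on $V\cap U_0$, $v>e^au$ on $V\cap U_1$, and $T_{j_0}\le\varepsilon T_{j_0+1}$ on both. The last condition only requires $|x|$ to be large. Lemma \ref{lem:h} gives polynomials $h_0,h_1$ for $U_0,U_1$, with exponents $m$ and $m+1$ for some even $m$.

For $J>j_0$, let $S_0$ and $S_1$ be the sums of $G_j$ over the even and the odd $j\in[j_0,J]$. Then
\[
g=h_0S_0+h_1S_1/\rho
\]
is a polynomial of degree at most $m+J$, and $\sigma g>0$ on $V\setminus(U_0\cup U_1)$.

Let $x\in V\cap U_0$ with $|x|\le R$. By \eqref{eq:gamma}, every even $j$ with $j_0<j<J$ satisfies
\[
T_j\le e^{(b-a)j}\sqrt{T_{j-1}T_{j+1}}\le\varepsilon\max(T_{j-1},T_{j+1}).
\]
If $J$ is even, then $T_J\le e^{-b(J-1)^2}v\,T_{J-1}\le\varepsilon T_{J-1}$, provided that $b(J-1)^2\ge\log R+C$. So each even term $T_j$ in the range is at most $\varepsilon$ times an adjacent odd term in the range. Hence $S_0\le2\varepsilon M^2S_1=\frac25S_1$, and $\sigma g\ge\rho^m(S_1-2S_0)>0$. On $U_1$ the same argument applies with the parities exchanged. Therefore $d_\sigma(R)\le\sqrt{b^{-1}\log R}+O(1)$. Now let $b\to a$.
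\end{proof}

We turn to the lower bound. Write $\|P\|$ for the sum of the absolute values of the coefficients of $P$, and $\|P\|_K=\max_K|P|$.

\begin{lemma}\label{lem:remez}
Let $W\subset V_\infty$ be nonempty, open and closed. Every real form $P$ of degree $j$ is congruent modulo $I$ to a real form $P'$ of degree $j$ with $\|P'\|\le C^{j+1}\|P\|_W$.
\end{lemma}
\begin{proof}
Let $Z\subset\C^n$ be the zero set of $I$. By (R1) and (R2), it is an irreducible complete intersection of dimension $n-k$, smooth along $W$. The set $K=\{r\xi:0\le r\le1,\ \xi\in W\}$ contains an open piece of $\R^{n-k}$ in a holomorphic chart of $Z$, so it is not pluripolar in $Z$.

The ring $\C[x]/I$ is Cohen--Macaulay. Hence it is a finite free module over $\C[x']$, for a suitable tuple $x'$ of $n-k$ linear forms, and it has a basis of forms $\eta_1,\dots,\eta_\nu$. Thus $P\equiv P':=\sum_lP_l(x')\eta_l$, where each summand is homogeneous of degree $j$. As $I$ is prime, the finite map $x':Z\to\C^{n-k}$ is unramified with $\nu$ sheets over some closed polydisc, and the $\eta_l$ restrict to a basis of the functions on each of these fibers. Let $E$ be the preimage of the polydisc, a compact set. Cramer's rule bounds $|P_l|$ on the polydisc by $C\|P\|_E$, and Cauchy's estimates give $\|P'\|\le C_1^{j+1}\|P\|_E$. By Lemma \ref{lem:sad}, $\|P\|_E\le C_2^j\|P\|_K=C_2^j\|P\|_W$. Finally, replace $P'$ by its real part.
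\end{proof}

The following lemma is the core of the lower bound. It limits the range of radii over which the two parities can dominate on two different sets.

\begin{lemma}\label{lem:parity}
Let $D\ge1$ and $a\ge0$. Let $g=g_0+\dots+g_D$, where $g_j$ is a form of degree $j$, and let $g_{\rm e},g_{\rm o}$ be the even and odd parts of $g$. For compact sets $K_0,K_1$, suppose that the numbers $\alpha_j=\|g_j\|_{K_0}$ and $\beta_j=\|g_j\|_{K_1}$ are not all zero and satisfy $e^{-aj}\alpha_j\le\beta_j\le e^{aj}\alpha_j$. If, for all $r\in[r_1,r_2]\subset(0,\infty)$,
\begin{equation}\label{eq:dom}
\begin{aligned}
|g_{\rm e}(r\eta)|&\le|g_{\rm o}(r\eta)|+\tfrac14\max\nolimits_j\alpha_jr^j&&(\eta\in K_0),\\
|g_{\rm o}(r\eta)|&\le|g_{\rm e}(r\eta)|+\tfrac14\max\nolimits_j\beta_jr^j&&(\eta\in K_1),
\end{aligned}
\end{equation}
then $\log(r_2/r_1)\le aD^2+3D\log(3D)$.
\end{lemma}
\begin{proof}
Put $\tau=\log r$ and $L=\log(3D)$. Let $\alpha_{\rm e},\alpha_{\rm o}$ be the maxima of $\alpha_jr^j$ over the even and the odd $j$, and define $\beta_{\rm e},\beta_{\rm o}$ likewise. Each of these four functions of $\tau$ either vanishes identically or has a convex, piecewise linear logarithm. Together, $\alpha_{\rm e}$ and $\beta_{\rm o}$ have fewer than $D$ breakpoints. Call $\tau\in[\log r_1,\log r_2]$ \emph{good} if its distance from each of these breakpoints is at least $L/2$. The other values of $\tau$ have measure at most $DL$, so we may assume that good values exist.

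- Step 1: At a good $\tau$, the largest even term $\alpha_jr^j$ is at least $3D$ times every other even term, because it stays largest on $[\tau-L/2,\tau+L/2]$ and the exponents differ by at least $2$. So \eqref{eq:dom} gives
\[
\tfrac56\alpha_{\rm e}\le\max_{\eta\in K_0}|g_{\rm e}(r\eta)|\le D\alpha_{\rm o}+\tfrac14(\alpha_{\rm e}+\alpha_{\rm o}).
\]
Hence $\alpha_{\rm e}\le3D\alpha_{\rm o}$, and in the same way $\beta_{\rm o}\le3D\beta_{\rm e}$. In particular, $\alpha_{\rm o}$ and $\beta_{\rm e}$ are positive.

- Step 2: Cut the $\tau$-axis at the breakpoints of $\alpha_{\rm o}$ and $\beta_{\rm e}$. On each piece, $\alpha_{\rm o}=\alpha_ir^i$ and $\beta_{\rm e}=\beta_jr^j$ for a fixed odd $i$ and a fixed even $j$. At the good points of that piece, Step 1 yields
\[
\beta_jr^j\le e^{aj}\alpha_{\rm e}\le3De^{aj}\alpha_ir^i,\qquad \alpha_ir^i\le e^{ai}\beta_{\rm o}\le3De^{ai}\beta_jr^j .
\]
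Since $|i-j|\ge1$, these points lie in an interval of length $a(i+j)+2L$. By convexity, the odd number $i+j\le2D-1$ increases strictly from one piece to the next. Therefore the good points have measure at most $a(1+3+\dots+(2D-1))+2DL=aD^2+2DL$.
\end{proof}

\begin{proposition}\label{prop:low}
Suppose that $W_0,W_1$ are nonempty. Let $w:V_\infty\to(0,\infty)$ be continuous and let $K_i=\{w(\xi)\xi:\xi\in W_i\}$. If $a>0$ and
\begin{equation}\label{eq:comp}
e^{-aj}\|P\|_{K_0}\le\|P\|_{K_1}\le e^{aj}\|P\|_{K_0}
\end{equation}
for all $j$ and all real forms $P$ of degree $j$, then $\liminf_{R\to\infty}d_\sigma(R)^2/\log R\ge1/a$.
\end{proposition}
\begin{proof}
Let $R$ be large, and let $g$ of degree $D\ge1$ satisfy $\sigma g>0$ on $V\cap\{|x|\le R\}$. By Lemma \ref{lem:remez} with $W=V_\infty$, we have $g_D-g_D'=\sum_iH_iQ_i$ with real forms $H_i$. Subtracting $\sum_iH_if_i$ from $g$ replaces $g_D$ by $g_D'$ and does not change $g$ on $V$. Repeat this in degrees $D-1,\dots,0$. In the notation of Lemma \ref{lem:parity}, and by \eqref{eq:comp}, we may thus assume that
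\[
\|g_j\|\le C_1^D\min(\alpha_j,\beta_j)\qquad(0\le j\le D).
\]
These numbers are not all zero, because $g\ne0$.

Let $\eta=w(\xi)\xi$ and $r_0\le r|\eta|\le R$, and put $x^\pm=x(r|\eta|,\pm\xi)$. By Lemma \ref{lem:ends} and the mean value theorem,
\[
|g(x^\pm)-g(\pm r\eta)|\le C\sum_jj\|g_j\|(r|\eta|)^{j-1}\le\frac{C_2^D}{r}\max_j\big(\min(\alpha_j,\beta_j)\,r^j\big).
\]
If $\xi\in W_0$, then $g(x^+)g(x^-)<0$, so $|g(x^+)+g(x^-)|<|g(x^+)-g(x^-)|$. If $\xi\in W_1$, the opposite inequality holds. Consequently \eqref{eq:dom} holds for $C_3^D\le r\le R/\max w$. Lemma \ref{lem:parity} gives $\log R\le aD^2+O(D\log(3D))$, and this is trivially true if the range of $r$ is empty.
\end{proof}

\begin{theorem}\label{thm:dich}
Let $F$ be regular at infinity and let $\sigma$ be a splitting of $V$.
\begin{itemize}
\item[\rm(i)] If $W_0$ or $W_1$ is empty, then some polynomial $g$ satisfies $\sigma g>0$ on all of $V$.
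\item[\rm(ii)] Otherwise there are $c,C>0$ such that $c\sqrt{\log R}\le d_\sigma(R)\le C\sqrt{\log R}$ for all large $R$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) is Lemma \ref{lem:h} with $U=\emptyset$.

[Proof for the upper bound in (ii)] Take an even continuous function $S^{n-1}\to[1,3]$ equal to $3$ on $W_0$ and to $1$ on $W_1$. Approximate it within $1/2$ by a form $p$ of even degree $N>0$, and let $q=4|x|^N-p$. Proposition \ref{prop:up} applies with a small $a>0$.

[Proof for the lower bound in (ii)] For forms of degree $j\ge1$, Lemma \ref{lem:remez} gives $\|P\|_{V_\infty}\le C^{2j}\|P\|_{W_i}$, $i=0,1$. So \eqref{eq:comp} holds with $w=1$ and a large $a$, and Proposition \ref{prop:low} applies.
\end{proof}

When $n=k+2$, the two propositions give the same constant. Let $X\subset\C\mathbb P^{n-1}$ be defined by $Q_1=\dots=Q_k=0$. We call $X$ \emph{nonsingular} if $A_1x,\dots,A_kx$ are independent at each of its points. Then $F$ is regular at infinity and $X$ is a compact connected Riemann surface of degree $2^k$. The images $\Gamma_0,\Gamma_1\subset X$ of $W_0,W_1$ are unions of disjoint analytic circles. If both are nonempty, let $\chi$ be the continuous function on $X$ that equals $i$ on $\Gamma_i$ and is harmonic elsewhere. The \emph{capacity} of the pair is
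\[
\operatorname{cap}(\Gamma_0,\Gamma_1)=\int_X|\nabla\chi|^2 .
\]

\begin{theorem}\label{thm:const}
If $n=k+2$, the curve $X$ is nonsingular, and $W_0,W_1$ are nonempty, then
\[
\lim_{R\to\infty}\frac{d_\sigma(R)^2}{\log R}=\frac{\operatorname{cap}(\Gamma_0,\Gamma_1)}{2^k\pi}.
\]
\end{theorem}
\begin{proof}
Put $a=2^k\pi/\operatorname{cap}(\Gamma_0,\Gamma_1)$, and regard Laplacians on $X$ as measures. By Green's formula, $\Delta\chi=\mu_0-\mu_1$, where $\mu_i$ is a positive measure with smooth density on $\Gamma_i$ and with mass $\operatorname{cap}(\Gamma_0,\Gamma_1)$. Let $\Theta=\Delta\log|x|$, computed with any local holomorphic lift $x$ to $\C^n\setminus\{0\}$. It is a smooth area form of mass $2\pi\cdot2^k$, which is also the mass of $2a\mu_0$. So the equation $\Delta\psi_0=2a\mu_0-\Theta$ has a solution. It is continuous, being a single layer potential plus a smooth function. With $\psi_1=\psi_0-a(2\chi-1)$ we obtain
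\begin{equation}\label{eq:psi}
\Theta+\Delta\psi_i=2a\mu_i,\qquad \psi_1-\psi_0=a\ \text{ on }\Gamma_0,\qquad\psi_0-\psi_1=a\ \text{ on }\Gamma_1 .
\end{equation}

[Proof for the lower bound] Let $P$ be a form of degree $j$ that does not vanish identically on $X$. The function $\log(|P(x)|/|x|^j)-j\psi_i$ is subharmonic off $\Gamma_i$, so it attains its maximum on $\Gamma_i$. Take $w=e^{-\psi_i}$ on $W_i$. By \eqref{eq:psi},
\[
\|P\|_{K_{1-i}}=e^{aj}\max_{W_{1-i}}|P|e^{-j\psi_i}\le e^{aj}\|P\|_{K_i}\qquad(i=0,1).
\]
This is \eqref{eq:comp}, and Proposition \ref{prop:low} applies.

[Proof for the upper bound] Let $0<\delta<a/4$. Smooth $\psi_i$ for a short time by the heat flow of the conformal metric with area form $\Theta$. This gives a smooth $\tilde\psi_i$ with $|\tilde\psi_i-\psi_i|<\delta$ and $\Theta+\Delta\tilde\psi_i>0$. Apply Lemma \ref{lem:tian} to $\mathcal O_X(1)$, with the standard norm multiplied by $e^{-\tilde\psi_i}$. The sections of $\mathcal O_X(l)$ are restrictions of forms, since $X$ is a complete intersection. For large $N=2l$, the sums $\sum_\nu|P_{l,\nu}|^2$ therefore define nonnegative real forms $q$ (for $i=0$) and $p$ (for $i=1$) of degree $N$ with
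\[
|N^{-1}\log q-\psi_0|<2\delta,\qquad|N^{-1}\log p-\psi_1|<2\delta\qquad\text{on }V_\infty .
\]
Adding a small multiple of $|x|^N$ makes both positive definite and preserves these inequalities. By \eqref{eq:psi}, Proposition \ref{prop:up} applies with $a-4\delta$ in place of $a$. Let $\delta\to0$.
\end{proof}

\begin{corollary}\label{cor:ex}
In Example \ref{ex:main}, $d_\sigma(R)\sim\sqrt{(2/\pi)\log R}$.
\end{corollary}
\begin{proof}
The curve $X$ is given by $2y_1^2=t^2+s^2+2\sqrt2\,ts$ and $2y_2^2=t^2+s^2-2\sqrt2\,ts$. It is nonsingular because the two binary forms have four distinct roots in all. On $V_\infty$ we have $|t|\ne|s|$, so $W_0=V_\infty\cap\{|t|>|s|\}$ and $W_1=V_\infty\cap\{|t|<|s|\}$.

The map $\zeta=(t+\mathrm is)/(t-\mathrm is)$ from $X$ to the Riemann sphere has degree $4$. Over $(t,s)=(\cos\theta,\sin\theta)$, the points of $X$ are real exactly when $|\sin2\theta|\le1/\sqrt2$. Thus $\Gamma_0$ and $\Gamma_1$ are the full preimages of two opposite quarters of the unit circle. By its fourfold symmetry, the unit disc is conformally a square in which these arcs are opposite sides, and so is the exterior of the disc. The function that increases linearly from $0$ to $1$ across both squares is harmonic off the two arcs, by reflection, and has Dirichlet integral $2$. Its pullback is $\chi$. Hence $\operatorname{cap}(\Gamma_0,\Gamma_1)=8$, and the limit in Theorem \ref{thm:const} is $8/(4\pi)$.
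\end{proof}

For one function, disconnectedness forces a Hessian with a single negative eigenvalue, up to sign \cite[Lemmas 1.6 and 2.1]{NCS}. We now carry Example \ref{ex:main} over to $k$ functions, with many negative eigenvalues. Let $\lambda_-(M)$ denote the number of negative eigenvalues of $M$. For $\star_i\in\{<,\le,=\}$, write $\{F\star0\}=\bigcap_i\{f_i\star_i0\}$.

\begin{theorem}\label{thm:allk}
For every $k\ge2$ there are $n$ and a system $F$ of $k$ quadratic functions on $\R^n$ such that
\begin{itemize}
\item[\rm(i)] $\lambda_-(A(\omega))\ge k-1$ for all $\omega\ne0$;
\item[\rm(ii)] $\{F\star0\}$ is disconnected for every choice of $\star_i\in\{\le,=\}$;
\item[\rm(iii)] $0$ is a regular value of $F$, and $F$ is regular at infinity;
\item[\rm(iv)] $V$ has exactly two components, and its splittings satisfy $d_\sigma(R)\sim\sqrt{(2/\pi)\log R}$.
\end{itemize}
In particular, no polynomial level set separates $V$.
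\end{theorem}
\begin{proof}
We use a Clifford system, as in Ferus, Karcher and M\"unzner \cite[1981]{FKM}. Let $m=2^{k-1}(2k+1)$ and
\[
E_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(k-1-j)}\otimes I_{2k+1},\qquad1\le j\le k-1 .
\]
These are anticommuting symmetric involutions of trace zero. So $E_\nu=\sum_j\nu_jE_j$ satisfies $E_\nu^2=|\nu|^2I_m$, and $H(y)=(y^TE_jy)_j$ satisfies $|H(y)|\le|y|^2$. For $x=(t,z,y)\in\R\times\R^{k-1}\times\R^m$, put
\[
\phi=|y|^2+1-t^2-|z|^2,\qquad\Psi=2\sqrt2\,(t+2)z-H(y),\qquad f_i=\phi+v_i^T\Psi,
\]
where $v_1,\dots,v_k$ are the vertices of a simplex containing the unit ball of $\R^{k-1}$. The nontrivial combinations of the $f_i$ are the functions $L=\omega_0\phi+\nu^T\Psi$ with $(\omega_0,\nu)\ne0$.

- Step 1: If $\omega_0>0$, the Hessian of $L$ is negative definite on the $z$-space. If $\omega_0\le0$, its $y$-block $\omega_0I_m-E_\nu$ has the negative eigenvalue $\omega_0-|\nu|$ with multiplicity at least $m/2$. This proves (i). On the set $\{t=|z|\}$,
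\[
\max_if_i\ge\phi+|\Psi|\ge1+(2\sqrt2-2)t^2\ge1 .
\]
So $\{F\star0\}$ misses this set, while it contains the points $(\pm1,0,0)$ on both sides. This proves (ii), and shows that $\sigma=\operatorname{sign}(t-|z|)$ is a splitting of $V$.

- Step 2: A critical point of $L$ satisfies
\[
E_\nu y=\omega_0y,\qquad\omega_0z=\sqrt2\,(t+2)\nu,\qquad\omega_0t=\sqrt2\,\nu^Tz .
\]
Suppose that it lies on $V$. If $\omega_0=0$, then $y=0$ and $t=-2$, which gives $\phi<0$. Otherwise scale to $\omega_0=1$. Then $t=2|\nu|^2(t+2)$ and $0=L=1+2t$, and these equations are incompatible. So $0$ is a regular value.

A failure of (R1) gives the same three equations with $t$ in place of $t+2$, at a point with $|y|^2=t^2+|z|^2=1/2$. The first forces $|\omega_0|=|\nu|$. The other two then give $t=2t$ and $z=0$, a contradiction.

For complex $(\omega_0,\nu)\ne0$, the block $\omega_0I_m-E_\nu$ is a nonzero matrix tensored with $I_{2k+1}$. Hence the union of the kernels of all complex $A(\omega)$, $\omega\ne0$, has dimension at most $(k-1)+(n-2k-1)=n-k-2$. This gives (R2) and proves (iii).

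- Step 3: The projection $(t,z,y)\mapsto(t,z)$ is a proper map of $V$ into
\[
\Pi=\{(t,z):t^2+|z|^2-1\ge2\sqrt2\,|t+2||z|\}.
\]
Each fiber has the form $\{y:|y|^2=\alpha,\ H(y)=\beta\nu\}$ with $|\nu|=1$ and $0\le\beta\le\alpha$. Write $y=y_++y_-$ along the eigenspaces of $E_\nu$, which are exchanged by $E_{\nu'}$ for $\nu'\perp\nu$. The fiber is given by $|y_\pm|^2=(\alpha\pm\beta)/2$ and $y_-\perp E_{\nu'}y_+$ for all $\nu'\perp\nu$. So it is a point, a sphere, or a bundle over a sphere whose fibers are spheres of dimension $m/2-k+1\ge1$. In each case it is nonempty and connected. Therefore $V$ and $\Pi$ have the same number of components.

For fixed $t$, the difference of the two sides in the definition of $\Pi$ is a convex function of $|z|$. Hence, from any point of $\Pi$, we can move $z$ radially within $\Pi$ either to $0$ or towards infinity. In the first case we reach the ray $\{t\ge1,z=0\}$ or the ray $\{t\le-1,z=0\}$. In the second case, once $|z|$ is large, we can move $t$ to $-2$ and then $z$ to $0$, which again reaches the second ray. Thus $V$ has exactly two components, and $\pm\sigma$ are its only splittings.

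- Step 4: We show that $d_\sigma(R)$ is the same as in Example \ref{ex:main}. Choose unit vectors $e_\pm$ with $E_1e_\pm=\pm e_\pm$ and $e_-\perp E_je_+$ for $j\ge2$. The substitution $z=(s,0,\dots,0)$, $y=y_1e_++y_2e_-$ embeds the surface \eqref{eq:ex} in $V$, preserving $|x|$ and $\sigma$. This gives one inequality.

Conversely, take a polynomial with sign $\sigma$ on the part of \eqref{eq:ex} where $|x|\le R$. Average it over the sign changes of $y_1,y_2$, eliminate $y_1^2,y_2^2$ by \eqref{eq:ex}, average over $s\mapsto-s$, and put $s^2=|z|^2$. None of these operations raises the degree. Since $|x|^2=2(t^2+|z|^2)-1$ on $V$, the result has sign $\sigma$ on $V\cap\{|x|\le R\}$. Now (iv) follows from Corollary \ref{cor:ex}.
\end{proof}

By Step 1, part (ii) also holds with strict inequalities, once $1$ is subtracted from the functions concerned. It remains to prove that $k-1$ cannot be replaced by $k$. For $\ell(x)=x^TAx+2b^Tx+c$, let $M(\ell)=\left(\begin{smallmatrix}c&b^T\\b&A\end{smallmatrix}\right)$.

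\begin{lemma}\label{lem:one}
Let $j=\lambda_-(A)\ge1$. In affine coordinates $(u,w)\in\R^j\times\R^{n-j}$, write $\ell=-|u|^2+h(w)$ with $h$ convex. If $h\ge0$, then $\lambda_-(M(\ell))=j$ and $\{\ell<0\}$ is homeomorphic to $S^{j-1}\times\R^{n-j+1}$. Otherwise $\lambda_-(M(\ell))=j+1$ and $\{\ell<0\}$ is contractible.
\end{lemma}
\begin{proof}
The matrix $M(h)$ has no negative eigenvalue if $h\ge0$, and exactly one otherwise. In the first case, use the coordinates $\big(u/|u|,\ \log(|u|-\sqrt{h(w)}),\ w\big)$. In the second, take $w_0$ with $h(w_0)<0$, move $w$ linearly to $w_0$, and then move $u$ to $0$. By convexity this stays in $\{\ell<0\}$.
\end{proof}

\begin{theorem}\label{thm:conn}
Let $k\ge2$, let $F$ be any system of $k$ quadratic functions, and let $\star_i\in\{<,\le,=\}$. Put $\Lambda=\{\omega\in\R^k:\omega_i\ge0\text{ whenever $\star_i$ is an inequality}\}$. If $\lambda_-(A(\omega))\ge k$ for all $\omega\in\Lambda\setminus\{0\}$, then $\{F\star0\}$ is connected.
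\end{theorem}
\begin{proof}
Any two points with $f_i<0$ satisfy $f_i+\varepsilon\le0$ for some $\varepsilon>0$. So we may assume that there are no strict inequalities. Suppose that the closed set $S=\{F\star0\}$ is disconnected. Then there are $x^\pm\in S$ and a continuous function $g:\R^n\to\R$ without zeros on $S$ such that $g(x^-)<0<g(x^+)$. Let $\Omega=\Lambda\cap S^{k-1}$ and $\Lambda_1=\Lambda\cap\{|\omega|\le1\}$. The continuous function $v(x)=\max_{\omega\in\Lambda_1}\omega^TF(x)$ is zero on $S$ and positive elsewhere.

- Step 1: Fix a large $R>|x^\pm|$. Take $\mu>0$ so small that $\lambda_-(A(\omega)+\mu I_n)\ge k$ on $\Omega$ and
\begin{equation}\label{eq:mu}
v(x)>\mu R^2\quad\text{whenever }|x|\le R\text{ and }g(x)=0 .
\end{equation}
Put $\ell_\omega(x)=\omega^TF(x)+\mu(|x|^2-R^2)$ and $U_\omega=\{\ell_\omega<0\}$. Then $x^\pm\in U_\omega$ for all $\omega\in\Omega$. The set $T=\{\omega\in\Omega:\lambda_-(M(\ell_\omega))=k\}$ is compact and semialgebraic. By Lemma \ref{lem:one}, $U_\omega$ is $(k-1)$-connected for $\omega\in\Omega\setminus T$.

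We can arrange that $T\ne S^{k-1}$, by an argument in the spirit of \cite[Remark 1.7]{NCS}. Only the case $\Omega=S^{k-1}$ needs proof. Then both $A_1$ and $-A_1$ have at least $k$ negative eigenvalues. In suitable affine coordinates, with origin $x^*$, the function $f_1$ is $-|u|^2+|u'|^2$ plus an affine function of the remaining variables. Choose $\epsilon=\pm1$ with $\epsilon f_1(x^*)\le0$. There are $c>0$ and a $k$-dimensional subspace on which $\epsilon f_1(x^*+\xi)\le-c|\xi|^2$. On that subspace, for $\omega=(\epsilon,0,\dots,0)$,
\[
\ell_\omega(x^*+\xi)\le-(c-2\mu)|\xi|^2-\mu(R^2-2|x^*|^2).
\]
Taking $R^2>2|x^*|^2$ and $\mu<c/2$, we find that $M(\ell_\omega)$ is negative definite on a subspace of dimension $k+1$. So $\omega\notin T$.

- Step 2: For $\omega\in T$ we are in the first case of Lemma \ref{lem:one}, with $j=k$. The negative eigenspace of $A(\omega)+\mu I_n$ has constant dimension on $T$, so it varies continuously there. The coordinates of that lemma therefore make $(U_\omega)_{\omega\in T}$ a locally trivial bundle with $(k-2)$-connected fiber.

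Triangulate $S^{k-1}$ so that $T$ is a subcomplex. Since $k\ge2$, any proper subcomplex of dimension $k-1$ has a $(k-1)$-simplex with a free face. Thus $T$ collapses to a complex of dimension at most $k-2$, and any two sections of our bundle are homotopic. Apply this to the constant sections $x^\pm$. Then extend the homotopy to $\Omega\times[-1,1]$ by Lemma \ref{lem:mich}, with $X_0=(T\times[-1,1])\cup(\Omega\times\{\pm1\})$. Tietze's theorem now gives a continuous map $\gamma:\Lambda_1\times[-1,1]\to\R^n$ with
\[
\gamma(\omega,\pm1)=x^\pm\quad(\omega\in\Lambda_1),\qquad\gamma(\omega,\tau)\in U_\omega\quad(\omega\in\Omega).
\]

- Step 3: Send $(\omega,\tau)$ to the point of $\Lambda_1\times[-1,1]$ nearest to $(\omega+F(x),\,\tau-g(x))$, where $x=\gamma(\omega,\tau)$. By Brouwer's theorem this map has a fixed point. The signs of $g(x^\pm)$ exclude $\tau=\pm1$ there. Hence $g(x)=0$, and so $v(x)>0$. Also $F(x)$ lies in the normal cone of $\Lambda_1$ at $\omega$, so $\omega^TF(x)=v(x)$, which forces $|\omega|=1$. Now $x\in U_\omega$ reads $0<v(x)<\mu(R^2-|x|^2)$. This contradicts \eqref{eq:mu}.
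\end{proof}

The bound $k-1$ does not improve even if the separating function is quadratic and its Hessian $B$ is allowed in the combination. For $k=1$ this bound is $0$, in agreement with the relation $B=\lambda A$ of \cite[Theorem 2.3]{NCS}.

\begin{example}\label{ex:skew}
Let $k\ge2$. Take as variables $u,z\in\R^k$ and a skew-symmetric $k\times k$ matrix $Y$. Put $h=z+Yu$, $f_i=h_i$ for $i<k$, $f_k=u^Tz-1$ and $g=h_k$. Since $u^Th=u^Tz$, we have $u_kg=1$ on $V$. Both signs of $u_k$ occur, so $\{g=0\}$ separates $V$. The quadratic part of $\omega_0f_k+\nu^Th$ is the bilinear form $u^T(\omega_0z-Y\nu)$, which has rank at least $k-1$ when $(\omega_0,\nu)\ne0$. So every nontrivial combination of $A_1,\dots,A_k,B$ has at least $k-1$ negative eigenvalues. Mutual separation fails as well, because $f_k\equiv-1$ on $\{g=f_1=\dots=f_{k-1}=0\}$.
\end{example}

\section{Discussion}

The separation theory of \cite{NCS} has an inertia part and a degree part. The inertia part extends to $k\ge2$ functions, with the exact bound $k-1$ on the number of negative eigenvalues. The degree part fails from $k=2$ on, but under regularity at infinity it can fail at only one rate, $\sqrt{\log R}$. We do not know whether $d_\sigma(R)/\sqrt{\log R}$ converges for all regular systems with $n>k+2$, or which rates occur without regularity. The dimension $n$ in Theorem \ref{thm:allk} is exponential in $k$, and we have not tried to reduce it.

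\end{document}
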